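# Distinguishing One Distribution from All Others When Samples Are Strategically Transformed

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent turns each of his samples into a signal, along the edges of a bipartite graph, and hopes that a principal will accept him. Zhang, Cheng and Conitzer showed that if the graph is a partial order, a single sample-efficient policy separates a good distribution from *every* distribution far from it. We ask which other graphs admit such a policy.

For every graph, we determine the worst-case sample complexity up to a factor polynomial in the size of the sample space. It is the cost of covering the graph by partial orders. This cost can be exponential, even when each bad distribution on its own is exposed by one sample. The exponential behavior already appears when the agent can only round half-points up or down. If a sample is one score, polynomially many samples suffice. If it consists of $d\ge2$ scores, the sample complexity at distance $\epsilon$ grows as $\exp(\Theta(\epsilon^{-d}))$.

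## 1 Introduction

An impostor is easy to catch once we know what he cannot do. Usually we do not know, so the honest candidate has to demonstrate enough different abilities to rule out every possible impostor. How long does that take?

**Example.** There are $h$ research fields, each with 20 venues. In each round, with probability 0.9, a good researcher has an idea in a uniformly random field, which she can publish in any venue of that field. Otherwise she has no idea. An impostor has ordinary ideas at the same rates, but in each field there is one venue that will not take them. In the remaining 10% of the rounds he has a special idea, which any venue in any field will take. Anyone may leave an idea unpublished.

A committee that knows the impostor's $h$ difficult venues can simply ask for papers there. The good researcher delivers in 90% of the rounds and the impostor in at most 10%, so one round nearly settles the matter.

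Now suppose the committee does not know these venues. It might ask for venue 1 of every field in the first year, venue 2 in the second year, and so on. After 20 years the good researcher has shown that she can publish everywhere. But a typical impostor has a record with exactly the same distribution. In any one year, only about 5% of the requested papers are difficult for him, and his special ideas cover those. He is exposed only when many of his weaknesses are tested *at the same time*. We will see that every policy needs $e^{\Omega(h)}$ rounds.

This cannot happen in ordinary distribution testing, where $O(n/\epsilon^2)$ samples suffice to learn a distribution on $n$ points. Nor can it happen when the transformations form a partial order [16]. We characterize when it does happen.

- Each deterministic reporting strategy induces a partial order on the samples. On every graph, the sample complexity is the weighted number of these orders needed to cover the graph, up to a factor $\mathrm{poly}(n)$ (Theorem 1).
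- If an agent may have no sample in a round, the weights can be dropped (Theorem 2). For bounded degree, the resulting number is governed by a shattering dimension (Theorem 3).
- For every fixed distance $\epsilon<1$, the worst case over graphs is $2^{\Theta(n)}$ (Theorem 4).
- Strategic rounding is easy in dimension one and exponentially hard in every higher dimension. We determine the order of the exponent (Theorem 5).

### 1.1 Related Work

The model is due to Zhang, Cheng and Conitzer [16], and theirs is the closest work. Their Theorem 6 handles all bad distributions at once, on a partial order of width $\rho$, with $O(\rho\ln(1+n/\rho)/\epsilon^2)$ samples. On general graphs, their Theorem 4 handles a given list of bad distributions by devoting one phase to each. We borrow the use of phases, but one of our phases can test exponentially many sets. We know of no earlier superpolynomial lower bound in this model, and no earlier characterization of the graphs with efficient policies.

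The condition that one strategy proves everything an agent can prove is known in mechanism design as the full reports condition [11], or normality [4]; see also [9]. Our parameters measure how far a graph is from satisfying it. Irredundant Hall inequalities are studied in econometrics as core-determining classes [8, 12], and our essential sets are in the same spirit. What matters here is how many *strategies* are needed to test them.

Robust and adversarial hypothesis testing [10, 3, 15] compares two convex sets of signal distributions. In our problem one side cooperates with the test, and the other side is a union of many convex sets.

Several techniques are adapted from elsewhere. The lower bound in Theorem 1 combines a change of measure, as in Chernoff's design of experiments [5], with Clarkson's sampling of constraints [6]. Theorem 3 adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [1]; related many-valued notions of shattering appear in [7, 13]. The upper bound for rounding uses Baker's shifting technique [2].

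## 2 Preliminaries

Let $G=(S\cup\Sigma,E)$ be a finite bipartite graph between samples and signals, and let $n=|S|$. A sample $s$ can be turned into any signal in its nonempty neighborhood $\Sigma_s$. For $A\subseteq\Sigma$, let $\mathrm{pre}(A)$ be the set of samples with a neighbor in $A$, and put
$$\mathcal U=\{\mathrm{pre}(A):A\subseteq\Sigma\}.$$
We assume that $\mathcal U\ne\{\emptyset,S\}$, since otherwise no two agents can be told apart. For a vector $v$ we write $v(U)=\sum_{s\in U}v(s)$. The set of distributions on $S$ is $\Delta(S)$, and $u$ is the uniform distribution.

A *single-round strategy* assigns to each $s$ a distribution on $\Sigma_s$. We write $x\to\alpha$ if some such strategy turns the sample distribution $x$ into the signal distribution $\alpha$. A *pure strategy* is a map $r$ with $r(s)\in\Sigma_s$ for all $s$.

The directed total variation distance is defined by the first equality below. The second is Proposition 1 of [16].
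$$d_{\mathrm{DTV}}(x,y)=\max_{x\to\alpha}\ \min_{y\to\beta}d_{\mathrm{TV}}(\alpha,\beta)=\max_{U\in\mathcal U}\big(x(U)-y(U)\big).$$

An agent receives $T$ i.i.d. samples, one per round, and reports a signal in each round. As in Definition 7 of [16], his single-round strategy may depend on his earlier signals. The principal commits to a possibly randomized policy that accepts or rejects the sequence of signals. The agent then maximizes his probability of acceptance.

**Definition 1** (Universal Sample Complexity). Let $T(G,g,\epsilon)$ be the least $T$ for which some policy accepts $g$ with probability at least $2/3$, and accepts every $b$ with $d_{\mathrm{DTV}}(g,b)\ge\epsilon$ with probability at most $1/3$. Let
$$T(G,\epsilon)=\sup_{g\in\Delta(S)}T(G,g,\epsilon),\qquad \kappa(G)=\sup_{0<\epsilon\le1}\epsilon^2\,T(G,\epsilon).$$

Thus $\kappa(G)$ is the best constant in a guarantee that $\kappa/\epsilon^2$ samples always suffice. Two suitable point masses are at distance 1, so $\kappa(G)\ge1$. For partial orders, $\kappa(G)=O(n)$ by [16].

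## 3 Basic Structural Results

We first describe what a good agent can prove by following one pure strategy. Proofs of all results are in the appendices.

**Definition 2** (Certification). A pure strategy $r$ *certifies* $U\subseteq S$ if $\mathrm{pre}(r(U))=U$. Let
$$d_r(x,y)=\max\{x(U)-y(U): r\text{ certifies }U\}.$$

When $r$ certifies $U$, the signals that $r$ uses on $U$ cannot be produced from any sample outside $U$. Every pure strategy certifies $\emptyset$ and $S$.

Say that $s$ *can pass for* $s'$ if $r(s')\in\Sigma_s$. The transitive closure of this relation is a partial order once equivalent samples are merged. We call it the *order induced by $r$*.

**Proposition 1** (Induced Orders). *The function $d_r$ is the directed total variation distance of the order induced by $r$. It can be computed in polynomial time, together with a maximizing set. Moreover, $d_{\mathrm{DTV}}=\max_r d_r$, and at most $2^n$ strategies are needed in this maximum.*

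All the sets certified by one strategy can be tested in one phase.

**Proposition 2** (Phase Policy). *Let $g\in\Delta(S)$ and $\nu=(g+u)/2$. Let $r_1,\dots,r_k$ be pure strategies, and let $\gamma_1,\dots,\gamma_k,\delta\in(0,1]$. There is a policy with*
$$T=\sum_{i=1}^k\big\lceil 32n\ln(2nk/\delta)/\gamma_i^2\big\rceil$$
*rounds that has the following properties.*

- *It accepts $g$ with probability at least $1-\delta$.*
- *It accepts $b$ with probability at most $\delta$ whenever some $r_i$ certifies a nonempty $U$ with $g(U)-b(U)\ge\gamma_i\nu(U)$.*
- *Its decision takes $k$ minimum-cut computations.*

Conversely, if a bad agent is only slightly weaker than the uniform distribution, then $r$ reveals no weakness beyond the sets it certifies.

**Proposition 3** (Near Imitation). *Suppose $d_{\mathrm{DTV}}(u,b)\le1/(2n)$. Let $\alpha_r$ be the signal distribution obtained from $u$ by a pure strategy $r$. Then there is $\beta_r$ with $b\to\beta_r$ and*
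$$\mathrm{KL}(\alpha_r\,\|\,\beta_r)\le4n\,d_r(u,b)^2 .$$

## 4 Structural and Computational Results for Arbitrary Graphs

Propositions 2 and 3 suggest covering the graph by induced orders. An order that detects only part of the distance needs a longer phase, so we give it a larger weight.

**Definition 3** (Cover). A *cover* of $G$ is a list of pure strategies $r_i$ with weights $w_i\ge1$ such that
$$d_{\mathrm{DTV}}(x,y)^2\le\max_i\,w_i\,d_{r_i}(x,y)^2\qquad\text{for all }x,y\in\Delta(S).$$
Let $\pi(G)$ be the least total weight of a cover.

We always have $1\le\pi(G)\le2^n$. A partial order is covered by truthful reporting alone, so it has $\pi(G)=1$. Our main theorem says that no policy, however it uses adaptivity and randomization, does much better than the best cover.

**Theorem 1** (Characterization). *There is an absolute constant $C$ such that for every graph $G$, with $\pi=\pi(G)$,*
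$$\frac{\pi}{Cn^2\ln^2(n\pi)}\ \le\ \kappa(G)\ \le\ 33\,n\,\pi\ln(6n\pi).$$
*In particular, a family of graphs has sample complexity $\mathrm{poly}(n)/\epsilon^2$ if and only if it has covers of weight $\mathrm{poly}(n)$.*

Deciding whether $d_{\mathrm{DTV}}(g,b)>0$ is NP-hard in general [16, Theorem 2]. On graphs that need few samples, this difficulty is confined to preprocessing the graph.

**Corollary 1** (Few Samples Imply Easy Separation). *Consider a family of graphs with $\kappa(G)\le\mathrm{poly}(n)$. Each graph in it has a list of $\mathrm{poly}(n)$ pure strategies with the following property. Given the list and any $g,b$, one can decide in polynomial time whether $d_{\mathrm{DTV}}(g,b)>0$, and if so find a separating set of signals.*

The characterization has a simpler form in a common case. We say that $G$ *has an empty sample* if there is $s_0$ with $\Sigma_{s_0}\subseteq\Sigma_s$ for all $s$. This holds whenever a round may produce nothing and an agent can always pretend that it did.

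**Definition 4** (Repertoire Number). A nonempty $U\in\mathcal U$ is *essential* if its indicator vector is not a nonnegative combination of the indicator vectors of other members of $\mathcal U$. The *repertoire number* $\chi(G)$ is the least number of pure strategies that together certify all essential sets.

**Theorem 2** (Graphs with an Empty Sample). *For every graph, with $\chi=\chi(G)$,*
$$\kappa(G)\le33\,n\,\chi\ln(6n\chi).$$
*If $G$ has an empty sample, then also $\kappa(G)\ge\chi/(36n^2)$.*

The conference graph in the introduction of [16] has $\chi=2$, because an idea that is both theoretical and applied must sometimes go to COLT and sometimes to KDD. So alternating between two strategies, as proposed there against two particular rivals, is enough against all rivals.

We next explain what makes $\chi$ large. An edge $(s,\sigma)$ *spoils* $U$ if $s\in U$ and $\mathrm{pre}(\{\sigma\})\not\subseteq U$. A strategy $r$ certifies $U$ exactly when none of the edges $(s,r(s))$ spoils $U$.

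**Definition 5** (Shattering). A family $\mathcal F\subseteq\mathcal U$ *shatters* $I\subseteq S$ if, for every choice of signals $\sigma_s\in\Sigma_s$ for $s\in I$, some $U\in\mathcal F$ is spoiled by all the edges $(s,\sigma_s)$. Let $D(G)$ be the largest size of a set shattered by the essential sets.

**Theorem 3** (A Dimension for the Repertoire Number). *If every sample has at most $c\ge2$ signals, then*
$$D(G)/c\ \le\ \ln\chi(G)\ \le\ c\,D(G)\ln(n+1)\ln(cn+1).$$

So for graphs with an empty sample and bounded $c$, $\kappa(G)$ is at most quasi-polynomial in $n$ if and only if $D(G)$ is at most polylogarithmic.

The lower bounds in Theorems 1 and 2 are obtained by letting $\epsilon\to0$. Exponential sample complexity does not require small $\epsilon$, as the introductory example suggests.

**Theorem 4** (Exponential Lower Bound at Any Distance). *For every $\epsilon\in(0,1)$ there is $a>0$ such that, for arbitrarily large $n$, some graph with $|\Sigma|\le n$ has $T(G,\epsilon)\ge\frac13e^{an}$.*

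Since $\pi(G)\le2^n$, this is optimal up to the constant $a$.

## 5 When Samples Are Rounded

Suppose an agent is graded on $d$ criteria in half-points. The reporting form accepts only whole points, and he may round each half-point as he likes. For $m\ge2$, this gives the *rounding graph* $G_{m,d}$:

- $\Sigma=\{0,1,\dots,m-1\}^d$;
- $S=\{0,\tfrac12,1,\dots,m-1\}^d$;
- $(s,\sigma)\in E$ if and only if $\|s-\sigma\|_\infty\le\tfrac12$.

**Theorem 5** (Strategic Rounding).

*(i) For $d=1$, $\ T(G_{m,1},\epsilon)=O(m\ln^2m/\epsilon^2)$.*

*(ii) For $d\ge2$ and every even $L$ with $4\le L\le\min\{m,1/(32d\epsilon)\}$,*
$$T(G_{m,d},\epsilon)\ge\tfrac13\exp(L^d/128).$$

*(iii) For all $d$, $\ \ln T(G_{m,d},\epsilon)\le\min\{m,4d/\epsilon\}^d+O(\ln(n/\epsilon))$.*

For fixed $d\ge2$ it follows that
$$\ln T(G_{m,d},\epsilon)=\Theta\big(\min\{m,1/\epsilon\}^d\big)\pm O(\ln(m/\epsilon)).$$
For example, at $\epsilon=1/m$ one score needs polynomially many samples, while two scores need $2^{\Theta(m^2)}=2^{\Theta(n)}$.

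The impostor in the introduction used a common reserve of special ideas to cover shortfalls in distant fields. Rounding is local, but a chain of rounding decisions can carry probability mass a long way. In two dimensions there is room for two disjoint networks of such chains that both reach many places. The next proposition shows that this is enough.

Let $H$ be an undirected graph whose vertices are signals. We say that $G$ *contains the ties of $H$* if two conditions hold. Every vertex $p$ has a sample $[p]$ whose only signal is $p$. Every edge $pq$ has a sample $[pq]$ whose signals are exactly $p$ and $q$.

**Proposition 4** (Two Networks). *Let $G$ contain the ties of $H$. Suppose $H$ has a matching $e_1,\dots,e_h$ and disjoint vertex sets $X\ni p_X$ and $Y\ni p_Y$ that avoid the matching. Suppose that every matched vertex $p$ has*

- *a path $P_p$ to $p_X$ whose other vertices lie in $X$, and*
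- *a path $Q_p$ to $p_Y$ whose other vertices lie in $Y$,*

*each with at most $\lambda$ edges. Then $T(G,\epsilon)\ge\frac13e^{h/8}$ for all $\epsilon\le1/(32\lambda+4)$.*

Taking $X$ and $Y$ to be single vertices gives a graph $H$ with $2h+2$ vertices and $5h$ edges, and hence the following.

**Corollary 2** (Two Choices Suffice). *For every $h\ge1$ there is a graph with $n=7h+2$, in which each sample has at most two signals, such that $T(G,1/36)\ge\frac13e^{h/8}$.*

The matching upper bound comes from cutting these networks into small pieces.

**Proposition 5** (Small Pieces). *Suppose $Z\subseteq\Sigma$ satisfies $g(\mathrm{pre}(Z))\le\epsilon/2$, and $\Sigma\setminus Z$ splits into parts of size at most $K$ with pairwise disjoint preimages. Then*
$$T(G,g,\epsilon)\le2^K\big\lceil128\,n\ln(6n2^K)/\epsilon^2\big\rceil .$$

## 6 Future research

Theorems 1 and 2 leave a gap that is polynomial in $n$, and Theorem 3 leaves logarithmic factors in the exponent. We do not know how hard it is to find a nearly optimal cover of a given graph. We also do not know whether weights are really needed when there is no empty sample. Finally, $\kappa(G)$ is a worst case over $\epsilon$, and Theorem 5 shows that a graph can be much easier at large distances. A characterization of $T(G,\epsilon)$ at each scale, for all graphs, remains open.

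## A Omitted Proofs From Section 3

*Proof of Proposition 1.* The set $\mathrm{pre}(r(U))$ consists of the samples that can pass for a member of $U$, and it contains $U$. So $r$ certifies $U$ exactly when $U$ is closed under predecessors in the induced order. These closed sets are the preimages in that order, which proves the first claim. A closed set of maximum total weight can be found by one minimum cut [14].

Every certified set lies in $\mathcal U$. Conversely, $\mathrm{pre}(A)$ is certified by any strategy that sends all of $\mathrm{pre}(A)$ into $A$. So one strategy for each member of $\mathcal U$ suffices. ∎

*Proof of Proposition 2.* Phase $i$ has $t_i=\lceil32n\ln(2nk/\delta)/\gamma_i^2\rceil$ rounds. For a nonempty $U$ certified by $r_i$, let $Y_{i,U}$ count the signals of phase $i$ that lie in $r_i(U)$. The policy accepts if, for all such $i$ and $U$,
$$Y_{i,U}\ge t_i\big(g(U)-\gamma_i\nu(U)/2\big).\tag{1}$$

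Fix $i$ and $U$. Write $p=g(U)$ and $a=\gamma_i\nu(U)/2$. If $p=0$, then (1) always holds and $U$ cannot be the set in the second claim. So assume $p>0$. Since $p\le2\nu(U)$ and $\nu(U)\ge|U|/(2n)$,
$$\exp\Big(-\frac{t_ia^2}{2p}\Big)\le\exp\Big(-\frac{t_i\gamma_i^2|U|}{32n}\Big)\le\Big(\frac{\delta}{2nk}\Big)^{|U|}.\tag{2}$$

Let the good agent play $r_i$ in phase $i$. Then $Y_{i,U}\sim\mathrm{Bin}(t_i,p)$. By the Chernoff bound, (1) fails with probability at most the left side of (2). Summing over $i$ and $U$, she is rejected with probability at most
$$k\Big(\big(1+\tfrac{\delta}{2nk}\big)^n-1\Big)\le k\big(e^{\delta/(2k)}-1\big)\le\delta .$$

Now suppose $b(U)\le p-2a$. Whatever the bad agent does, $Y_{i,U}$ is at most the number of his samples in phase $i$ that lie in $\mathrm{pre}(r_i(U))=U$. That number is stochastically dominated by $\mathrm{Bin}(t_i,p-2a)$. So (1) holds with probability at most
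$$\exp\Big(-\frac{t_ia^2}{2(p-2a)+a}\Big)\le\exp\Big(-\frac{t_ia^2}{2p}\Big)\le\delta .$$

Finally, a set certified by $r_i$ is a union of fibers of $r_i$. Divide the count of each signal in $r_i(S)$ equally among the samples in its fiber. Both sides of (1) then become sums over $s\in U$, so the most violated inequality of each phase is found by one minimum cut. ∎

*Proof of Proposition 3.* Write $\alpha=\alpha_r$ and $\eta=d_r(u,b)$, so that $0\le\eta\le1/(2n)$. We claim that
$$\alpha(A)-b(\mathrm{pre}(A))\le\eta\qquad\text{for all }A\subseteq\Sigma.\tag{3}$$
Let $U=\mathrm{pre}(A)$, and note that $r^{-1}(A)\subseteq U$.

- If $r^{-1}(A)=U$, then $r$ certifies $U$. The left side of (3) is $u(U)-b(U)\le\eta$.
- Otherwise, the left side is at most $u(U)-1/n-b(U)$, which is negative.

Consider the network with capacity $b(s)$ from a source to each sample $s$, infinite capacity on $E$, and capacity $\alpha(\sigma)$ from each signal $\sigma$ to a sink. A finite cut with the signals $A$ on the sink side has capacity at least $b(\mathrm{pre}(A))+1-\alpha(A)$. By (3), there is a flow of value at least $1-\eta$.

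Let the bad agent report according to this flow, and report all remaining mass by $r$. His signal distribution is $\beta=\phi+\psi$, where $\phi\le\alpha$ comes from the flow. Both $\alpha-\phi$ and $\psi$ are nonnegative, are supported on $r(S)$, and have total mass at most $\eta$. Hence $\sum_\sigma(\alpha(\sigma)-\beta(\sigma))^2\le2\eta^2$. Also, $\beta(\sigma)\ge\alpha(\sigma)-\eta\ge1/(2n)$ for $\sigma\in r(S)$. Therefore
$$\mathrm{KL}(\alpha\|\beta)\le\sum_{\sigma\in r(S)}\frac{(\alpha(\sigma)-\beta(\sigma))^2}{\beta(\sigma)}\le4n\eta^2.\qquad∎$$

## B Omitted Proofs From Section 4

For $v\in\mathbb R^S$, put
$$\|v\|=\max_{U\in\mathcal U}v(U),\qquad\|v\|_r=\max\{v(U):r\text{ certifies }U\}.$$
These functions are positively homogeneous, though not symmetric, and $0\le\|v\|_r\le\|v\|$.

The first lemma extracts, from any sequence of efficient policies, one distribution on pure strategies that works against all bad agents.

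**Lemma 1.** *Suppose $\kappa=\kappa(G)$ is finite. There is a distribution $\mu$ on pure strategies such that*
$$\mathbb E_{r\sim\mu}\|v\|_r^2\ge\frac{\|v\|^2}{18n\kappa}\qquad\text{whenever }v(S)=0.$$

*Proof.* For each small $\epsilon>0$, fix a policy for the good distribution $u$ with $T=T(G,u,\epsilon)\le\kappa/\epsilon^2$ rounds. Fix also an optimal strategy for the good agent. Let $P$ be the law of her report, and let $R_\tau$ be her single-round strategy after the signal history $\tau$. We view $R_\tau$ as a distribution on pure strategies, by drawing a signal for every sample independently.

Define $\mu_\epsilon$ by drawing a uniform round, then the history $\tau$ before that round from $P$, and then $r\sim R_\tau$. There are finitely many pure strategies, so $\mu_\epsilon$ converges to some $\mu$ along a sequence $\epsilon\to0$. This $\mu$ does not depend on $v$.

By homogeneity it suffices to consider $v$ with $v(S)=0$ and $\|v\|=1$. For small $\epsilon$, the vector $b=u-\epsilon v$ is a distribution, and $d_{\mathrm{DTV}}(u,b)=\epsilon\le1/(2n)$.

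After history $\tau$, let this bad agent draw $r\sim R_\tau$ and report the distribution $\beta_r$ of Proposition 3. Let $Q$ be the law of his report. The chain rule and the joint convexity of KL give
$$\mathrm{KL}(P\|Q)\le T\,\mathbb E_{r\sim\mu_\epsilon}\mathrm{KL}(\alpha_r\|\beta_r)\le4nT\epsilon^2\,\mathbb E_{r\sim\mu_\epsilon}\|v\|_r^2\le4n\kappa\,\mathbb E_{r\sim\mu_\epsilon}\|v\|_r^2 .$$
The guarantee of the policy forces $d_{\mathrm{TV}}(P,Q)\ge1/3$. By Pinsker's inequality, $\mathrm{KL}(P\|Q)\ge2/9$. Taking the limit along the sequence proves the lemma. ∎

*Proof of Theorem 1.* For the upper bound, take a cover of weight $\pi$. It has $k\le\pi$ members. Apply Proposition 2 with $\gamma_i=\epsilon/\sqrt{w_i}$ and $\delta=1/3$. If $d_{\mathrm{DTV}}(g,b)\ge\epsilon$, then some $r_i$ certifies a set $U$ with $g(U)-b(U)\ge\gamma_i\ge\gamma_i\nu(U)$. So the policy is correct, and it has at most $33n\pi\ln(6n\pi)/\epsilon^2$ rounds. In particular, $\kappa=\kappa(G)$ is finite.

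For the lower bound we build a cover at random. Let
$$M=\lceil36n\kappa\rceil,\qquad q=\lceil4M\ln(4M)\rceil,\qquad k=nq.$$
For $i=1,\dots,k$, independently draw $r_i\sim\mu$ from Lemma 1 and $j_i$ uniformly from $\{1,\dots,M\}$. Put $w_i=M/j_i$, and define the polyhedron
$$K_i=\{v\in\mathbb R^S:\sqrt{w_i}\,\|v\|_{r_i}\le1\}.$$
For $U\in\mathcal U$, let $V_U=\{v:v(S)=0,\ v(U)=1\}$.

*Step 1: a fixed $v\in V_U$ lies outside $K_i$ with probability at least $1/M$.* We have $\|v\|\ge1$. Let $a=\|v\|_{r_i}^2/\|v\|^2\in[0,1]$. Then $v\notin K_i$ whenever $j_i<Ma$. Given $r_i$, this has probability at least $a-1/M$. By Lemma 1, $\mathbb E a\ge2/M$.

*Step 2: with probability more than $1/2$, all the sets $V_U\cap\bigcap_iK_i$ are empty.* Suppose one of them is nonempty, and let $v^*$ be its point of least Euclidean norm. By the KKT conditions and Carathéodory's theorem for cones, the optimality of $v^*$ is witnessed by the equations of $V_U$ and at most $n$ of the inequalities. So for some set $J$ of $n$ indices, $v^*$ is also the point of least norm in $V_U\cap\bigcap_{i\in J}K_i$.

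For fixed $U$ and $J$, that point, if it exists, depends only on the draws indexed by $J$. By Step 1, it lies in all the other $K_i$ with probability at most $(1-1/M)^{k-n}$. Since $q\le(4M)^2$, a union bound over $U$ and $J$ bounds the failure probability by
$$2^n\binom kn\Big(1-\frac1M\Big)^{k-n}\le\big(2eq\,e^{-(q-1)/M}\big)^n\le\Big(\frac{2e^2}{(4M)^2}\Big)^n<\frac12 .$$

*Step 3: the cover.* Suppose all these sets are empty. If $d_{\mathrm{DTV}}(x,y)>0$, then $v=(x-y)/d_{\mathrm{DTV}}(x,y)$ lies in some $V_U$, and hence outside some $K_i$. This says that $w_id_{r_i}(x,y)^2>d_{\mathrm{DTV}}(x,y)^2$. So the pairs $(r_i,w_i)$ form a cover.

Since $\mathbb Ew_i\le1+\ln M$, the total weight is at most $2k(1+\ln M)$ with probability at least $1/2$. Both events therefore hold for some draw, and
$$\pi=O(nM\ln^2M)=O\big(n^2\kappa\ln^2(n\kappa)\big).$$
If $\kappa\le\pi$, this gives the stated lower bound. If $\kappa>\pi$, that bound is trivial. ∎

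*Proof of Corollary 1.* By Theorem 1 there is a cover with $\mathrm{poly}(n)$ members. We have $d_{\mathrm{DTV}}(g,b)>0$ if and only if $d_{r_i}(g,b)>0$ for some $i$. Proposition 1 decides this and finds a maximizing set $U$. The signals $r_i(U)$ then separate $g$ from $b$. ∎

*Proof of Theorem 2.* A nonnegative combination of other indicators that equals $\mathbf 1_U$ can use only proper subsets of $U$. By induction on $|U|$, the indicator of every nonempty $U\in\mathcal U$ is a positive combination of essential indicators.

If $d_{\mathrm{DTV}}(g,b)\ge\epsilon$, then $(g-b-\epsilon\nu)(U)\ge0$ for some nonempty $U\in\mathcal U$. By linearity, the same holds for some essential set. Apply Proposition 2 to $\chi$ strategies that certify all essential sets, with $\gamma_i=\epsilon$ and $\delta=1/3$. This gives the upper bound.

Now let $s_0$ be an empty sample. The only member of $\mathcal U$ that contains $s_0$ is $S$, which every strategy certifies. Let $U\ne S$ be essential. By Farkas' lemma, there is $v$ with $v(U)=1$ and $v(U')\le0$ for all other $U'\in\mathcal U$. Change $v(s_0)$ so that $v(S)=0$. This affects no other member of $\mathcal U$.

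Then $\|v\|=1$. Also, $\|v\|_r$ is 1 if $r$ certifies $U$, and 0 otherwise. By Lemma 1, a strategy drawn from $\mu$ certifies $U$ with probability at least $1/(18n\kappa)$.

Draw $\lceil18n^2\kappa\rceil$ strategies independently from $\mu$. They miss some essential set with probability at most $2^ne^{-n}<1$. Hence $\chi\le\lceil18n^2\kappa\rceil\le36n^2\kappa$. ∎

*Proof of Theorem 3.* Write $D=D(G)$, and let $I$ be a shattered set of size $D$. Choose $\sigma_s\in\Sigma_s$ uniformly and independently for $s\in I$, and let $U$ be an essential set spoiled by all the chosen edges. A fixed $r$ can certify $U$ only if $r(s)\ne\sigma_s$ for all $s\in I$. This has probability at most $(1-1/c)^D$. So $\chi\ge e^{D/c}$.

For the upper bound, list the samples as $s_1,\dots,s_n$. For $\mathcal F\subseteq\mathcal U$, let $\Phi_i(\mathcal F)$ count the subsets of $\{s_i,\dots,s_n\}$ that $\mathcal F$ shatters. The empty set is shattered exactly when $\mathcal F\ne\emptyset$. Let $\mathcal F^{i,\sigma}$ consist of the members of $\mathcal F$ spoiled by $(s_i,\sigma)$. We claim that some $\sigma\in\Sigma_{s_i}$ satisfies
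$$\Phi_{i+1}(\mathcal F^{i,\sigma})\le(1-1/c)\,\Phi_i(\mathcal F).\tag{4}$$

Let $k=|\Sigma_{s_i}|$. For each $U\in\mathcal U$, every sample has an edge that does not spoil $U$. So if $k=1$, then $\mathcal F^{i,\sigma}$ is empty and (4) holds.

Suppose $k\ge2$. Consider a set $I\subseteq\{s_{i+1},\dots,s_n\}$ that is shattered by $\mathcal F^{i,\sigma}$ for exactly $j$ values of $\sigma$. If $j\ge1$, then $\mathcal F$ shatters $I$. If $j=k$, then $\mathcal F$ also shatters $I\cup\{s_i\}$. In all cases these two sets contribute at least $j/(k-1)$ to $\Phi_i(\mathcal F)$. Therefore $\sum_\sigma\Phi_{i+1}(\mathcal F^{i,\sigma})\le(k-1)\Phi_i(\mathcal F)$, and (4) follows by averaging. For each pair $(i,\mathcal F)$, fix such a $\sigma$ and call it the *default*.

Given an essential set $U$, we build a strategy $r$ that certifies it. Start with $\mathcal F$ equal to the family of all essential sets. At step $i$, let $\sigma$ be the default for $(i,\mathcal F)$.

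- If $(s_i,\sigma)$ does not spoil $U$, set $r(s_i)=\sigma$ and keep $\mathcal F$.
- Otherwise, choose $r(s_i)$ so that $(s_i,r(s_i))$ does not spoil $U$. Call this edge a *correction*, and replace $\mathcal F$ by $\mathcal F^{i,\sigma}$.

The set $U$ stays in $\mathcal F$, so the potential $\Phi_i(\mathcal F)$ stays at least 1. It starts at most $(n+1)^D$ and never increases. By (4), each correction multiplies it by at most $1-1/c$. So there are at most $cD\ln(n+1)$ corrections.

The whole process can be replayed from the set of corrections, without knowing $U$. Hence at most $(|E|+1)^{cD\ln(n+1)}$ different strategies arise. Finally, $|E|\le cn$. ∎

The remaining lower bounds use exact imitation.

**Lemma 2.** *Let $b$ be a random distribution that always satisfies $d_{\mathrm{DTV}}(g,b)\ge\epsilon$. Suppose that $\Pr[b\not\to\alpha]\le p$ for each fixed $\alpha$ with $g\to\alpha$. Then $T(G,g,\epsilon)\ge1/(3p)$.*

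*Proof.* Fix a correct policy with $T$ rounds and an optimal strategy for the good agent. Let $\alpha_\tau$ be her signal distribution after history $\tau$. Let the bad agent report $\alpha_\tau$ after $\tau$ whenever he can, and report arbitrarily otherwise.

Call a complete report *safe for $b$* if $b\to\alpha_\tau$ for all its proper prefixes $\tau$. A safe report has the same probability under both agents. So the good agent's acceptance probability exceeds that of $b$ by at most the probability that her report is unsafe for $b$. Her report is independent of $b$, so this probability averages to at most $Tp$. Hence $1/3\le Tp$. ∎

*Proof of Theorem 4.* Let $\eta=(1-\epsilon)/2$ and $k=\lceil2/\eta\rceil$. The signals are the pairs $(i,j)\in[h]\times[k]$, together with an empty signal that every sample can send. The samples, and their other signals, are as follows.

- For $i\in[h]$, the sample $s_i$ can send every $(i,j)$.
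- For $(i,j)\in[h]\times[k]$, the sample $s_{i,j}$ can send every $(i,j')$ with $j'\ne j$.
- The sample $s_\star$ can send everything.
- The sample $s_0$ can send nothing else.

Thus $n=h(k+1)+2$ and $|\Sigma|=hk+1$.

Let $g$ put mass $(1-\eta)/h$ on each $s_i$ and mass $\eta$ on $s_0$. For $z\in[k]^h$, let $b_z$ put mass $(1-\eta)/h$ on each $s_{i,z_i}$ and mass $\eta$ on $s_\star$. The set $A_z=\{(i,z_i):i\in[h]\}$ shows that $d_{\mathrm{DTV}}(g,b_z)\ge1-2\eta=\epsilon$.

Suppose $g\to\alpha$ and $\alpha(A_z)\le\eta$. We show that $b_z\to\alpha$. The bad agent treats $s_{i,z_i}$ as the good agent treats $s_i$, except that he sends the empty signal in place of $(i,z_i)$. He supplies the mass of $\alpha$ on $A_z$ from $s_\star$, and sends the rest of $s_\star$ to the empty signal. The result agrees with $\alpha$ on all nonempty signals, so it equals $\alpha$.

For fixed $\alpha$ and uniform $z$, the mass $\alpha(A_z)$ is a sum of $h$ independent variables in $[0,1/h]$. Its mean is at most $1/k\le\eta/2$. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $e^{-h\eta^2/2}$. Lemma 2 gives the theorem with $a=\eta^2/(2k+6)$. ∎

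## C Omitted Proofs From Section 5

*Proof of Proposition 4.* We describe masses before normalization. Let $g$ put one unit on each sample $[e_i]$. Then, for each of the $4h$ paths and each edge $pq$ of that path, add one unit to $[p]$ and one unit to $[q]$. Call these two units a *pair*. Paths that share an edge contribute separate pairs. The total mass is $W\le h+8h\lambda$.

Let $z$ choose an endpoint $z_i$ of each $e_i$, and let $\bar z_i$ be the other endpoint. Obtain $b_z$ from $g$ by making two changes for every $i$:

1. Move mass $1/4$ from $[e_i]$ to $[\bar z_i]$.
2. For each edge $pq$ of $P_{z_i}$ and of $Q_{\bar z_i}$, move the corresponding pair onto $[pq]$.

Let $A=X\cup\{z_1,\dots,z_h\}$. Each path $P_{z_i}$ lies inside $A$, and each path $Q_{\bar z_i}$ lies outside $A$. So the second change preserves the mass of $\mathrm{pre}(A)$, while the first lowers it by $h/4$ in total. After normalization,
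$$d_{\mathrm{DTV}}(g,b_z)\ge\frac h{4W}\ge\frac1{32\lambda+4}\ge\epsilon .$$

Fix $\alpha$ with $g\to\alpha$. The good agent's only choice is how to split each $[e_i]$. Let $\theta_i\in[0,1]$ be the mass she sends from $[e_i]$ to $z_i$, and let $\bar\theta$ be the average of the $\theta_i$. We claim that $b_z\to\alpha$ whenever $\bar\theta\le3/4$.

Put $\xi_i=\theta_i-\bar\theta\in[-1,1]$. The bad agent reports as follows.

- From $[e_i]$ he sends $\bar\theta$ to $z_i$ and $3/4-\bar\theta$ to $\bar z_i$. With the mass moved in the first change, this gives $1-\bar\theta$ at $\bar z_i$.
- From each pair on $P_{z_i}$ he sends $1+\xi_i$ to the endpoint nearer $z_i$ along the path, and $1-\xi_i$ to the other endpoint. Compared with an even split, this adds $\xi_i$ at $z_i$, subtracts $\xi_i$ at $p_X$, and changes nothing else.
- From each pair on $Q_{\bar z_i}$ he sends $1-\xi_i$ to the endpoint nearer $\bar z_i$, and $1+\xi_i$ to the other endpoint. This subtracts $\xi_i$ at $\bar z_i$ and adds $\xi_i$ at $p_Y$.

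Apart from the evenly split pairs, $z_i$ now receives $\theta_i$ and $\bar z_i$ receives $1-\theta_i$, exactly as under $\alpha$. The changes at $p_X$ and at $p_Y$ vanish because $\sum_i\xi_i=0$. This proves the claim.

For uniform $z$, the $\theta_i$ are independent, lie in $[0,1]$, and have mean $1/2$. Hoeffding's inequality gives $\Pr[\bar\theta>3/4]\le e^{-h/8}$. Now apply Lemma 2. ∎

*Proof of Proposition 5.* For each part $B$, list its subsets as $A_{B,1},\dots,A_{B,2^K}$, with repetitions if necessary. Let $r_j$ send $\mathrm{pre}(A_{B,j})$ into $A_{B,j}$ for all parts $B$ at once. This is possible because the parts have disjoint preimages. Then $r_j$ certifies each $\mathrm{pre}(A_{B,j})$.

Suppose $g(\mathrm{pre}(A))-b(\mathrm{pre}(A))\ge\epsilon$, and let $U=\mathrm{pre}(A\setminus Z)$. Removing $Z$ lowers the first term by at most $\epsilon/2$ and does not raise the second. So
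$$g(U)-b(U)\ge\epsilon/2\ge(\epsilon/2)\,\nu(U).$$
The set $U$ is the disjoint union of the certified sets $\mathrm{pre}(A\cap B)$. Hence one nonempty such set $U'$ has $g(U')-b(U')\ge(\epsilon/2)\nu(U')$. Apply Proposition 2 with $k=2^K$, $\gamma_j=\epsilon/2$ and $\delta=1/3$. ∎

*Proof of Theorem 5.* (i) Use the strategy that always rounds up and the strategy that always rounds down. In addition, use one strategy for each of the $\lceil\log_2m\rceil$ bit positions. It rounds $i+\frac12$ up if that bit of $i$ is 0, and down otherwise.

The preimage of an interval $\{i+1,\dots,j\}$ is certified by any strategy that rounds $i+\frac12$ up and $j+\frac12$ down. If both are samples, the most significant bit at which $i$ and $j$ differ gives such a strategy. If the interval reaches an end of the range, one of the two constant strategies works.

Every preimage is a disjoint union of preimages of intervals. So if $d_{\mathrm{DTV}}(g,b)\ge\epsilon$, then the preimage $U$ of some interval has $g(U)-b(U)\ge\epsilon\nu(U)$. Apply Proposition 2 with $n=2m-1$, $k=O(\ln m)$ and $\gamma_i=\epsilon$.

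(ii) The graph $G_{m,d}$ contains the ties of the grid graph on $\{0,\dots,L-1\}^d$. The required samples are the grid points and the midpoints of the grid edges. Within this grid, take two interleaved combs:
$$X=\{p:p_2=0\}\cup\{p:p_1\equiv0\ (\mathrm{mod}\ 4),\ p_2\le L-2\},$$
$$Y=\{p:p_2=L-1\}\cup\{p:p_1\equiv2\ (\mathrm{mod}\ 4),\ p_2\ge1\}.$$
These sets are disjoint. Let $p_X$ be the origin, and let $p_Y=(0,L-1,0,\dots,0)$.

Match each point $p$ with $p_1,p_2\in\{1,3,\dots,L-3\}$ to the point obtained by increasing $p_2$ by one. This matching avoids $X\cup Y$, and its size is
$$h=(L/2-1)^2L^{d-2}\ge L^d/16 .$$

A matched point has two neighbors in the first coordinate direction, one in $X$ and one in $Y$. To reach $p_X$, step into $X$, decrease $p_2$ to 0 in at most $L-2$ steps, and then take at most $(d-1)(L-1)$ steps within the face $p_2=0$. The path to $p_Y$ is built in the same way, by increasing $p_2$ to $L-1$.

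So we may take $\lambda=d(L-1)$, and then $32\lambda+4\le32dL\le1/\epsilon$. Proposition 4 gives the bound.

(iii) Fix $g$, and let $q=\lceil4d/\epsilon\rceil$. For each residue $a$ modulo $q$, let $Z_a$ be the set of signals with some coordinate congruent to $a$. A sample lies in $\mathrm{pre}(Z_a)$ for at most $2d$ residues. So some $a$ has $g(\mathrm{pre}(Z_a))\le2d/q\le\epsilon/2$.

The signals outside $Z_a$ form boxes with at most $\min\{m,q-1\}$ points on each side. Signals in different boxes differ by at least 2 in some coordinate, so different boxes have disjoint preimages. Apply Proposition 5 with $K=\min\{m,q-1\}^d\le\min\{m,4d/\epsilon\}^d$. This gives
$$\ln T(G_{m,d},g,\epsilon)\le K\ln2+\ln K+O(\ln(n/\epsilon))\le K+O(\ln(n/\epsilon)).\qquad∎$$
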